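# Masking of dependence in the quadratic dependence measure

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The dependence of a random vector can be hidden from the quadratic dependence measure by appending $n$ i.i.d. variables suitably coupled to it. The largest possible loss is determined. At a fixed bandwidth it is in general exponential in $n$, and the exact exponent is the derivative of a complex interpolation norm. For the Gaussian kernel with a large bandwidth $h$, the loss is bounded while $n/h^4$ is small. When $n/h^4\to\infty$ it equals $h^{(2\mu_4-\mu_3^2-2+o(1))\,n/h^4}$, where $\mu_3$ and $\mu_4$ are the skewness and kurtosis of the appended variables.

**Keywords:**

dependence measure, dHSIC, monotonicity, bandwidth, complex interpolation.

## 1 Introduction

Independence has long been tested through a weighted distance between the joint characteristic function and the product of its marginals, as in Feuerverger [4] and Kankainen [5]. Achard [1] studied such a measure, the quadratic dependence $Q$, for a general kernel, a bandwidth and any number of variables, and presented it as robust to the dimension. It is now also known as dHSIC (Pfister et al. [9]). Since $Q$ vanishes only under independence, it is positive for every vector that contains a dependent subvector. Mutual information has a quantitative form of this property: appending variables never lowers it. This leads to a question about $Q$. *How much of the dependence between given variables can be hidden by other variables?*

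Earlier work on high dimensions treats prescribed models. Ramdas et al. [11] and Yan and Zhang [13] analyse the loss of power of kernel tests, and Yao et al. [14] observe by simulation that dHSIC is sensitive to the dimension and the bandwidth. The closest work on monotonicity is that of Larsen and Alexanderian [6]. They prove that HSIC is monotone under marginalisation for kernels modified so that their reproducing space contains the constants. For an unmodified Gaussian kernel and continuous variables, an argument based on the constant function gives no bound at all.

This letter answers the question when the appended variables are i.i.d. and their coupling with the given vector is arbitrary. Section 2 reduces it to an extremal problem. Section 3 gives the exact exponential rate of the loss for general kernels, and then an explicit formula at large bandwidths for the Gaussian and Laplace kernels.

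The main tool is Calderón's complex interpolation [3]. Hadamard's convexity theorems were applied to related extremal problems, in population recovery, by Moitra and Saks [8] and Polyanskiy et al. [10]. Our extremal couplings are modelled on the typical sets of Stein's lemma in hypothesis testing.

## 2 Definition of the masking factor and first bounds

### 2.1 The masking factor

Let $\mathcal K_2$ be a continuous, real and even kernel with $\mathcal K_2(0)=1$. Its Fourier transform is assumed summable, positive almost everywhere, and at least $c|t|^p$ near zero for some $c>0$ and $p\ge0$. After normalisation, the three kernels proposed in [1] qualify, as does the Laplace kernel $e^{-|x|}$.

We take all variables to be already divided by their scale factors. Up to a constant depending only on the kernel, $h$ and $K$, the measure of [1] is
$$Q(Y_1,\dots,Y_K)=\frac12\iint\prod_{k=1}^K\mathcal K_2\Big(\frac{x_k-y_k}{h}\Big)\,d\Delta(x)\,d\Delta(y),$$
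where $\Delta$ is the joint law minus the product of the marginals. This quadratic form is positive on every nonzero finite signed measure.

Let $P$ be a law on $\mathbb R^d$ different from the product $P_0$ of its marginals. Let $\nu$ be a law on $\mathbb R$ with finite variance. A *coupling* is a pair $(\mathbf X,\mathbf Z)$ with $\mathbf X\sim P$ and $\mathbf Z\sim\nu^n$. Put $m=E\,\mathcal K_2((Z-Z')/h)>0$, where $Z,Z'$ are independent with law $\nu$. For the independent coupling, $Q(\mathbf X,\mathbf Z)=m^nQ(\mathbf X)$. We measure the loss beyond this normalising factor.

**Definition 2.1 (Masking factor).** *With the supremum taken over all couplings,*
$$M_n=\sup\frac{m^nQ(\mathbf X)}{Q(\mathbf X,\mathbf Z)}\ \ge 1 .$$

This is also a ratio of sample sizes. The test of [1] rejects when $N\widehat Q>t_\alpha$, where $t_\alpha$ depends on the law only through its marginals and tends to infinity as the level $\alpha\to0$. The estimator $\widehat Q$ is bounded and converges to $Q$. For fixed $n$ and $h$, the sample size needed for a given power in $(0,1)$ is therefore equivalent to $t_\alpha/Q$ as $\alpha\to0$. Thus $M_n$ is the largest factor by which a coupling can inflate this sample size.

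### 2.2 An extremal problem

Put $a(x,y)=\mathcal K_2((x-y)/h)/m$, and let $\mathcal H$ be its complex reproducing kernel Hilbert space on the support of $\nu$. The function $\pi_Z(x)=E\,a(x,Z)$ has mean one and $\mathcal H$-norm one. For a bounded function $\Phi$ of $n$ variables, define
$$\|\Phi\|_*^2=E\Big[\Phi(\mathbf Z)\overline{\Phi(\mathbf Z')}\prod_{k=1}^n a(Z_k,Z_k')\Big]=\sup_{\|F\|_{\mathcal H^{\otimes n}}\le1}|E[\Phi F]|^2,$$
where $\mathbf Z'$ is an independent copy of $\mathbf Z$. This norm is multiplicative on tensor products, and $\|1\|_*=1$. Moreover $\|\Phi\|_*\le\kappa^n\|\Phi\|_\infty$ with $\kappa^2=E|a(Z,Z')|\ge1$. For nonnegative kernels, $\kappa=1$.

Let $\mathcal G$ be the reproducing space of $\prod_{k\le d}\mathcal K_2((x_k-y_k)/h)$ on $\mathbb R^d$.

**Lemma 2.1.**

*(a) Let $f\in\mathcal G$ be real, with $\int f\,dP_0=0$ and $\int f\,dP=1$. For any coupling, $\Phi=E[f(\mathbf X)\mid\mathbf Z]$ has mean one and*
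$$\frac{m^nQ(\mathbf X)}{Q(\mathbf X,\mathbf Z)}\le\frac{2Q(\mathbf X)\|f\|_{\mathcal G}^2}{\|\Phi\|_*^2}.$$

*(b) Let $\Phi$ be real and bounded, with mean one. If $P_0+\Phi(\mathbf z)(P-P_0)\ge0$ for almost all $\mathbf z$, then this conditional law of $\mathbf X$ defines a coupling with $Q(\mathbf X,\mathbf Z)=m^nQ(\mathbf X)\|\Phi\|_*^2$.*

See appendix A for the proof. Our lower bounds on $M_n$ use the condition
$$c\,P_0\le P\le C\,P_0\quad\text{for some }0<c\le C<\infty. \tag{B}$$

Call $\Phi$ an *$\varepsilon$-mask* if $-\varepsilon\le\Phi\le1$ and $E\Phi\ge1-\varepsilon$. Under (B), part (b) applies to $\Phi/E\Phi$ once $\varepsilon$ is small enough in terms of $c$ and $C$. Hence
$$M_n\ge(1-\varepsilon)^2\,\|\Phi\|_*^{-2}. \tag{1}$$
The corresponding coupling is within $2\varepsilon/(1-\varepsilon)$ of $P\otimes\nu^n$ in total variation.

### 2.3 Bounds for a finite number of variables

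**Lemma 2.2.**

*(a) The supremum of $M_n$ over all $P$ is $\|1\|_{\mathcal H}^{2n}$, understood as infinite if $1\notin\mathcal H$.*

*(b) If $\mathcal K_2\ge0$ and $P$ and $P_0$ have different supports, then $\sup_nM_n<\infty$ for each $h$.*

Appendix B contains the proof. The upper bound in (a) is the constant-function argument, and $\|1\|_{\mathcal H}^2/m$ is the magnitude of the support for this kernel, as in Meckes [7]. For the Gaussian kernel it is infinite whenever the support contains an interval [12]. No bound uniform in $P$ then exists, even for $n=1$, so we fix $P$ from now on. Part (b) shows that some condition like (B) is needed for masking to be unbounded.

## 3 Asymptotic properties

### 3.1 Exact rate at a fixed bandwidth

Consider bounded continuous maps $z\mapsto F_z$ from the strip $0\le\operatorname{Re}z\le1$ into $L^1(\nu)$, analytic inside, such that $y\mapsto F_{1+iy}$ is bounded and continuous in $\mathcal H$. For $0<\theta<1$, let
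$$\|1\|_\theta=\inf_{F_\theta=1}\ \sup_{y\in\mathbb R}\ \max\big(\|F_{iy}\|_{L^1(\nu)},\|F_{1+iy}\|_{\mathcal H}\big).$$
This is the norm of the constant function in Calderón's space $[L^1(\nu),\mathcal H]_\theta$. It involves functions of a single appended variable. Define
$$\Lambda=\lim_{\theta\downarrow0}\frac2\theta\log\|1\|_\theta .$$

**Lemma 3.1.** *The limit exists. If $A$ is the integral operator of $a$ on $L^2(\nu)$, then*
$$0\le\Lambda\le-\langle1,(\log A)1\rangle<\infty .$$
*Moreover, $\Lambda=0$ if and only if $\pi_Z=1$ $\nu$-almost everywhere.*

This is proved in appendix C. For the three kernels of [1], $\pi_Z$ is analytic and vanishes at infinity. Hence $\Lambda>0$ for them whenever $\nu$ has infinite support.

**Theorem 3.1.** *Fix $h$. For every $P\ne P_0$, $\limsup_n n^{-1}\log M_n\le\Lambda$. Under (B),*
$$\lim_{n\to\infty}\frac1n\log M_n=\Lambda .$$
*The limit is unchanged if the couplings are required to lie within a fixed positive total variation distance of $P\otimes\nu^n$.*

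The rate is thus finite even when the bound of lemma 2.2(a) is infinite. Under (B) it depends neither on the form nor on the strength of the hidden dependence.

Interpolation produces functions with values in $[-1,1]$, whereas a mask must be almost nonnegative. The next lemma passes from one to the other.

**Lemma 3.2.** *For each $\varepsilon\in(0,1)$ there are $\varepsilon'>0$ and $q_0$, depending only on $\varepsilon$, with the following property. Let $\Phi_1$ be a real function of $n$ variables with*
$$|\Phi_1|\le1,\qquad E\Phi_1\ge1-\varepsilon',\qquad\|\Phi_1\|_*\le\eta\le\tfrac12 .$$
*Then for every $q\ge q_0$ there is an $\varepsilon$-mask $\Phi$ in $qn$ variables with*
$$\|\Phi\|_*\le(3\eta)^q(\kappa^n/\eta)^{\varepsilon q}.$$

The lemma and the theorem are proved in appendices D and E.

### 3.2 Effect of the bandwidth

We now let $h$ grow, in two cases.

* **(G)** $\mathcal K_2(x)=e^{-x^2}$. The law $\nu$ has mean 0 and variance 1, and $Ee^{tZ^2}<\infty$ for some $t>0$. Put $\rho=h^{-2}$ and $\Gamma=2\mu_4-\mu_3^2-2$, where $\mu_j=EZ^j$.
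* **(L)** $\mathcal K_2(x)=e^{-|x|}$ and $\nu$ has bounded support. Put $\rho=h^{-1}$ and $\Gamma=\operatorname{var}\big(E[\,|Z-Z'|\mid Z]\big)$.

**Theorem 3.2.** *Assume (G) or (L), and let $P\neq P_0$ have bounded support.*

*(a) There are $c,C>0$, independent of $n$ and $h$, such that $M_n\le C$ whenever $n\ge1$ and $n\rho^2\le c$.*

*(b) Under (B), as $\rho\to0$ and $n\rho^2\to\infty$,*
$$\log M_n=\Big(\frac\Gamma2+o(1)\Big)\,n\rho^2\log\frac1\rho .$$

The proof is in appendix F. No further relation between $n$ and $h$ is needed in (b). Letting $n$ grow fast enough and using theorem 3.1 gives
$$\Lambda=(\Gamma/2+o(1))\,\rho^2\log(1/\rho)\qquad(h\to\infty).$$

For example, take the Gaussian kernel and standard normal appended variables, so that $\Gamma=4$. Write $h=(n/U)^{1/4}$. The masking factor is bounded when $U$ is small. If $U\to\infty$, however slowly, with $U=n^{o(1)}$, it equals $n^{(1+o(1))U}$ and so exceeds every power of $n$.

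## 4 Conclusion

At a fixed bandwidth, a change of the joint law that is arbitrarily small in total variation can divide the quadratic dependence by an exponentially large factor. It can do so while preserving the laws of both the dependent vector and the appended one. The optimal exponent is $\Lambda$.

The bandwidth controls this effect. When $\Gamma>0$, the smallest order of $h$ that keeps the loss bounded is $n^{1/4}$ for the Gaussian kernel and $n^{1/2}$ for the Laplace kernel.

The lower bounds on the loss remain valid if the appended variables may also depend on one another. The upper bounds are proved here only for i.i.d. appended variables.

## Appendix

### A Proof of lemma 2.1

A function $f$ as in (a) exists, because $P$ and $P_0$ define linearly independent functionals on $\mathcal G$.

(a) Integration against $\Delta$ is a functional on $\mathcal G\otimes\mathcal H^{\otimes n}$ with squared norm $2Q(\mathbf X,\mathbf Z)/m^n$. Since $\int f\,dP_0=0$, we have $\int f\otimes F\,d\Delta=E[\Phi F]$. The supremum over $F$ of norm one gives
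$$\|\Phi\|_*^2\le2\|f\|_{\mathcal G}^2\,Q(\mathbf X,\mathbf Z)/m^n .$$

(b) The law of $\mathbf X$ is $P$ because $E\Phi=1$. Also $\Delta=(P-P_0)\otimes(\Phi\,\nu^n)$, so the double integral defining $Q$ factorises. ∎

### B Proof of lemma 2.2

(a) If $1\in\mathcal H$, then $\int f\,d(P-P_0)=\int f\otimes1^{\otimes n}\,d\Delta$ for all $f\in\mathcal G$. This gives $M_n\le\|1\|_{\mathcal H}^{2n}$.

Conversely, let $\varphi$ be a bounded real function of one variable with mean one. If $dP/dP_0$ is uniformly close enough to 1, lemma 2.1(b) applies to $\varphi^{\otimes n}$ and gives $M_n\ge\|\varphi\|_*^{-2n}$. By the Riesz representation theorem, the supremum of $1/\|\varphi\|_*$ is $\|1\|_{\mathcal H}$, finite or not.

(b) The space $\mathcal G$ is dense in $C_0(\mathbb R^d)$, since no nonzero finite measure annihilates it. The support of $P$ is a proper closed subset of that of $P_0$. Hence some real $f\in\mathcal G$ satisfies
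$$\delta:=\int f\,dP_0-\sup_{\operatorname{supp}P}f>0 .$$
The function $w=\pi_Z^{\otimes n}$ is nonnegative, with mean one and norm one. For every coupling, $\int f\otimes w\,d\Delta\le-\delta$. Therefore $2Q(\mathbf X,\mathbf Z)/m^n\ge\delta^2/\|f\|_{\mathcal G}^2$. ∎

### C Proof of lemma 3.1

*Finiteness.* The operator $A$ is positive and injective, and $A^{1/2}$ is an isometry from $L^2(\nu)$ onto $\mathcal H$. Choose $g$ with $g(0)=1$ and with a smooth Fourier transform supported in $[1,2]$. Put $g_j(x)=g(2^{-j}x)$. The assumptions on $\nu$ and on the kernel give, for large $j$,
$$\|1-g_j\|_2\le C2^{-j},\qquad\|g_j\|_{\mathcal H}\le C2^{j(p+1)/2}.$$
Apply the spectral Hölder inequality $\|A^{-\theta/2}u\|_2\le\|u\|_2^{1-\theta}\|u\|_{\mathcal H}^\theta$ to $u=g_{j+1}-g_j$ and sum over $j$. This shows that $A^{-\theta/2}1\in L^2(\nu)$ for small $\theta$. The family $F_z=A^{(z-\theta)/2}1$ then gives
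$$\|1\|_\theta\le\|A^{-\theta/2}1\|_2<\infty. \tag{2}$$

*Duality.* Call $z\mapsto\varphi_z\in L^\infty(\nu)$ a *dual family* if it is bounded and continuous on the strip, analytic inside, and satisfies
$$\|\varphi_{iy}\|_\infty\le1,\qquad\|\varphi_{1+iy}\|_*\le1\qquad(y\in\mathbb R).$$
The three-lines theorem applied to $E[\varphi_{z+iy}F_z]$ gives
$$|E\varphi_{\theta+iy}|\le\|1\|_\theta. \tag{3}$$

We use two results of Calderón, in the form of [2, corollary 4.5.2 and lemma 4.2.3].

* If $B_0\cap B_1$ is dense in both spaces of a Banach couple and one of them is reflexive, then $[B_0,B_1]_\theta^*=[B_0^*,B_1^*]_\theta$ isometrically.
* For any Banach couple, finite sums of functions $e^{\delta z^2+\lambda z}u$, with $\delta>0$, $\lambda$ real and $u$ in the intersection, are dense in Calderón's space of analytic families.

The first applies to $(L^1(\nu),\mathcal H)$. Indeed, $\mathcal H$ is dense in $L^1(\nu)$ because $\|\varphi\|_*=0$ forces $\varphi=0$. The dual couple is $(L^\infty(\nu),\mathcal H^*)$, and on its intersection $L^\infty(\nu)$ the second norm is $\|\cdot\|_*$. Applying the second result to this couple, we obtain for small $\theta$
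$$\|1\|_\theta=\sup\{|E\varphi_\theta|:\ \varphi\text{ a dual family}\}. \tag{4}$$

*The limit.* The constant family gives $\|1\|_\theta\ge1$. For small $\theta<\theta'$, apply the three-lines theorem to $E\varphi_z$ on $0\le\operatorname{Re}z\le\theta'$. By (3) and (4), $\|1\|_\theta\le\|1\|_{\theta'}^{\theta/\theta'}$. Thus $\theta^{-1}\log\|1\|_\theta$ decreases to a nonnegative limit as $\theta\downarrow0$. Letting $\theta\downarrow0$ in (2) gives the upper bound on $\Lambda$.

*Positivity.* If $\pi_Z=1$, then $\|1\|_{\mathcal H}=1$ and $\Lambda=0$. Otherwise there is a bounded real $u$ with $E[\pi_Zu]=0$ and $Eu>0$. For small $t>0$, the function $\exp(tu\sinh z)$ has modulus one on the imaginary axis. Its $*$-norm is at most $e^{Ct^2}$ on the whole strip, because the linear term in its squared norm is a multiple of $E[\pi_Zu]$. So $\exp(tu\sinh z-Ct^2z)$ is a dual family. By (3) and Jensen's inequality, $\Lambda/2\ge tEu-Ct^2$, which is positive for small $t$. ∎

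### D Proof of lemma 3.2

We use the Fejér kernel
$$\mathcal F_J(t)=\frac1{2\pi}\sum_{|j|<J}\Big(1-\frac{|j|}J\Big)e^{ijt}.$$
It is a probability density on $[-\pi,\pi]$, with mass $O(1/(Jt_0))$ outside $[-t_0,t_0]$.

Put $\delta=\varepsilon^2/4$, $\varepsilon'=\delta^2$ and $J=\lfloor\varepsilon q\rfloor$. Split the variables into $q$ blocks of size $n$, and let $u_l$ be $(1-\delta)\Phi_1$ evaluated on block $l$. Define a Blaschke product and its Fejér mean:
$$G(\lambda)=\prod_{l=1}^q\frac{u_l+\lambda}{1+u_l\lambda}=\sum_{j\ge0}G_j\lambda^j,\qquad
\Phi=\int G(e^{it})\mathcal F_J(t)\,dt=\sum_{0\le j<J}\Big(1-\frac jJ\Big)G_j .$$
Then $\Phi$ is real and $|\Phi|\le1$.

*The norm.* Each factor equals $u_l+\lambda(1-u_l^2)/(1+u_l\lambda)$. On the circle $|\lambda|=s$, with $s=\eta\kappa^{-n}\le1/2$, its $*$-norm is at most $\eta+2s\kappa^n=3\eta$. Cauchy's formula gives $\|G_j\|_*\le(3\eta)^qs^{-j}$. Summing over $j<J$ yields $\|\Phi\|_*\le(3\eta)^qs^{-J}$, which implies the stated bound.

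*The mask property.* Since $|u_l|\le1-\delta$, we have, uniformly in all the variables,
$$|G(e^{it})-e^{itS}|\le C_\delta\,qt^2,\qquad S=\sum_{l=1}^q\frac{1-u_l}{1+u_l}\ge0 .$$
As $q\to\infty$, the mass of $\mathcal F_J$ outside $|t|\le q^{-2/3}$ tends to zero. We may therefore replace $G(e^{it})$ by $e^{it\lfloor S\rfloor}$ in the integral, and obtain
$$\Phi=(1-S/J)_++o(1).$$
The error is bounded in terms of $\varepsilon$ and $q$ only. In particular, $\Phi\ge-\varepsilon$ for large $q$.

The function $x\mapsto\frac{1-(1-\delta)x}{1+(1-\delta)x}$ is convex on $[-1,1]$. Its values at the endpoints show that it is at most $\delta+(1-x)/\delta$. Hence $ES\le2\delta q$, and $E\Phi\ge1-\varepsilon/2-o(1)$. ∎

### E Proof of theorem 3.1

*Upper bound.* Fix $f$ as in lemma 2.1(a). For any coupling, the function $\Phi$ of that lemma has mean one and satisfies $|\Phi|\le\|f\|_\infty$. Apply the three-lines theorem to $E[\Phi F_z^{\otimes n}]$, and take the infimum over families with $F_\theta=1$. This gives
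$$1\le\|1\|_\theta^{\,n}\,\|f\|_\infty^{1-\theta}\,\|\Phi\|_*^\theta .$$
Thus $M_n\le C_\theta\|1\|_\theta^{2n/\theta}$. Let $n\to\infty$, and then $\theta\downarrow0$.

*Lower bound.* Put $R=\Lambda/2$. We may suppose $R>0$, since otherwise the independent coupling suffices. For each large $n$, (4) provides a dual family such that $E\varphi_{1/n}$ is real and at least $(1-n^{-2})\|1\|_{1/n}$. Set
$$G_n(\zeta)=(E\varphi_{\zeta/n})^n\,e^{-R\zeta},\qquad0<\operatorname{Re}\zeta<2 .$$
By (3) and the definition of $R$, we have $\sup|G_n|\le1+o(1)$, while $G_n(1)\to1$. Every subsequential limit therefore attains its maximum modulus at the interior point 1. By Montel's theorem and the maximum principle, $G_n\to1$ locally uniformly.

Fix $\delta\in(0,R/2)$. Choose a smooth even function $\chi$ supported in $[-\delta,\delta]$, with $\chi(0)=1$ and a nonnegative Fourier transform. The entire function $L(\zeta)=(2\pi)^{-1}\int\chi(s)e^{-\zeta s}ds$ satisfies
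$$L(iy)\ge0,\qquad\int L(x+iy)\,dy=1,\qquad|L(\zeta)|\le\frac{Ce^{\delta|\operatorname{Re}\zeta|}}{1+|\zeta|^2}.$$
Define
$$\Psi_n=\int_{\mathbb R}\varphi_{\zeta/n}^{\otimes n}\,e^{-R\zeta}L(\zeta)\,dy,\qquad\zeta=x+iy .$$
By Cauchy's theorem in $L^\infty(\nu^n)$, this integral does not depend on $x\in[0,n]$. We evaluate it on three lines.

* The line $x=0$ gives $|\Psi_n|\le1$.
* The line $x=1$ gives $E\Psi_n=\int G_n(1+iy)L(1+iy)\,dy\to1$, by dominated convergence.
* The line $x=n$ gives $\|\Psi_n\|_*\le Ce^{-(R-\delta)n}$.

Taking the real part preserves all three properties, since the kernel is real.

Now fix a small $\varepsilon$. For $n_1$ large enough, lemma 3.2 applies to $\operatorname{Re}\Psi_{n_1}$ with $\eta=e^{-(R-2\delta)n_1}$. Use $q=\lfloor n/n_1\rfloor$ blocks, and let the mask be constant in the remaining variables. By (1),
$$\liminf_{n\to\infty}\frac{\log M_n}{2n}\ge(1-\varepsilon)(R-2\delta)-\varepsilon\log\kappa-\frac{\log3}{n_1}.$$
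Let $n_1\to\infty$, and then $\varepsilon,\delta\to0$. The couplings used are within $2\varepsilon/(1-\varepsilon)$ of $P\otimes\nu^n$ in total variation, which proves the last assertion. ∎

### F Proof of theorem 3.2

Put $U=n\rho^2$. Throughout, $\rho$ is small and constants do not depend on $n$ or $\rho$. Unmarked norms and inner products are those of $L^2(\nu)$.

We use the standard descriptions of the one-dimensional reproducing spaces. For $e^{-\rho(x-y)^2}$, the functions $(2\rho)^{j/2}x^je^{-\rho x^2}/\sqrt{j!}$ form an orthonormal basis [12]. For $e^{-\rho|x-y|}$, the squared norm is $\frac12\int(\rho|g|^2+\rho^{-1}|g'|^2)\,dx$. Dividing a kernel by $m$ multiplies squared norms by $m$, and restriction to the support of $\nu$ does not increase them.

**Step 1: expansion of the kernel.** Write $a(x,y)=1+b(x)+b(y)+D(x,y)$, with $b=\pi_Z-1$. Then, in $L^2$,
$$b=\rho(b_1+b_2)+O(\rho^2),\qquad D=\rho D_0+O(\rho^2),$$
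with the following terms.

* In case (G), $b_1=-\mu_3x$, $b_2=1-x^2+\mu_3x$ and $D_0=2xy$.
* In case (L), $b_1=E|Z-Z'|-E|x-Z|$ and $b_2=0$, and $D_0$ is the doubly centred version of $-|x-y|$. The expansions then hold uniformly on the support.

In both cases $b_1$ and $b_2$ are centred and orthogonal, the operator $D_0$ annihilates the constants, and
$$\Gamma=\|b_1\|^2+2\|b_2\|^2 .$$

**Step 2: a test function for $\mathbf X$.** Fix a cube containing the support of $P_0$. We claim that $f$ in lemma 2.1(a) can be chosen with
$$|f|\le B\text{ on the cube},\qquad Q(\mathbf X)\|f\|_{\mathcal G}^2\le C, \tag{5}$$
for constants $B$ and $C$. By the Weierstrass theorem, some monomial $x^\beta$ has different integrals under $P$ and $P_0$.

In case (G), take such a monomial of least degree $r$. In the expansion of $e^{-\rho|x-y|^2}$, every monomial occurring at order $\rho^j$ with $j<r$ has degree below $r$ in $x$ or in $y$. Hence $Q(\mathbf X)=O(\rho^r)$. The function $x^\beta e^{-\rho|x|^2}$ has squared norm $O(\rho^{-r})$.

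In case (L), take such a monomial involving the least number $r$ of variables. Expand the product of the factors $1+(e^{-\rho|x_k-y_k|}-1)$. Terms involving fewer than $r$ coordinates integrate to zero, so again $Q(\mathbf X)=O(\rho^r)$. Extend each factor of $x^\beta$ beyond its side of the cube with exponential decay at rate $\rho$. A constant factor has squared norm $O(1)$, and any other has squared norm $O(1/\rho)$. The product has squared norm $O(\rho^{-r})$.

In both cases, the function $\prod_k\mathcal K_2(x_k/h)$ has norm one and tends to 1 uniformly on the cube. Subtracting a bounded multiple of it and rescaling gives (5).

**Step 3: proof of (a).** For any coupling, $\Phi=E[f(\mathbf X)\mid\mathbf Z]$ satisfies $|\Phi|\le B$ and $E\Phi=1$. Therefore
$$\|\Phi\|_*\ge E[\Phi\,\pi_Z^{\otimes n}]\ge1-B\big((1+\|b\|^2)^n-1\big)^{1/2}.$$
The right side is at least $1/2$ when $U$ is small enough. Lemma 2.1(a) and (5) give (a).

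**Step 4: upper bound in (b).** For $|\zeta|\le2$, put $v_\zeta=(1-\zeta)b_1+(1-\zeta^2)b_2$ and
$$F_\zeta=\frac{e^{\rho v_\zeta}}{Ee^{\rho v_\zeta}}\ \text{ in case (G)},\qquad F_\zeta=1+(1-\zeta)b\ \text{ in case (L)}.$$
These families are analytic in $L^1(\nu)$, and $F_1=1$. Taylor expansion gives, uniformly in $\zeta$,
$$\begin{aligned}\log E|F_\zeta|&=\frac{\rho^2}2E(\operatorname{Im}v_\zeta)^2+O(\rho^3)\\&=\frac{\rho^2}4\sum_{j=1}^2\|b_j\|^2\big(|\zeta|^{2j}-\operatorname{Re}\zeta^{2j}\big)+O(\rho^3).\end{aligned} \tag{6}$$

We next check that
$$\|F_\zeta\|_{\mathcal H}^2\le1+C\rho^2\qquad\text{for }|\zeta|=\sqrt\rho. \tag{7}$$

In case (L), $F_\zeta=\pi_Z+\zeta(1-\pi_Z)$ is an orthogonal sum in $\mathcal H$. If $\ell$ is the diameter of the support of $\nu$, exponential extension gives $\|1\|_{\mathcal H}^2\le m(1+\rho\ell/2)$. So $\|1-\pi_Z\|_{\mathcal H}^2=\|1\|_{\mathcal H}^2-1\le\rho\ell/2$, and (7) follows.

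In case (G), put $y=\sqrt{2\rho}\,x$. Then
$$e^{\rho v_\zeta}=e^{\rho(1-\zeta^2)}\,e^{-\rho x^2}\exp(sy^2+ty),\qquad s=\zeta^2/2,\quad t=\mu_3(\zeta-\zeta^2)\sqrt{\rho/2}.$$
Both $s$ and $t$ are $O(\rho)$. The expansion $\exp(sy^2+ty)=\sum c_jy^j$ thus satisfies $\sum j!\,|c_j|^2=1+O(\rho^2)$. Since $m=1-2\rho+O(\rho^2)$ and $Ee^{\rho v_\zeta}=1+O(\rho^2)$, we get (7).

Take $\Phi$ as in step 3, fix $\tau\in(1,2)$, and set
$$G(\zeta)=E[\Phi F_\zeta^{\otimes n}]\,\exp\Big(\frac U4\sum_j\|b_j\|^2(\zeta^{2j}-1)\Big).$$
Then $G(1)=1$. On $|\zeta|=\sqrt\rho$, (7) gives $|G|\le\|\Phi\|_*e^{CU}$. On $|\zeta|=\tau$, (6) gives
$$\log|G|\le H:=\log B+\frac U4\sum_j\|b_j\|^2(\tau^{2j}-1)+CU\rho .$$
By the three-circles theorem,
$$-2\log\|\Phi\|_*\le CU+\frac{H}{\log\tau}\log\frac1\rho .$$
Lemma 2.1(a) and (5) now yield
$$\limsup\frac{\log M_n}{U\log(1/\rho)}\le\frac14\sum_j\|b_j\|^2\,\frac{\tau^{2j}-1}{\log\tau}.$$
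The right side tends to $\Gamma/2$ as $\tau\downarrow1$.

**Step 5: lower bound in (b).** We may suppose $\Gamma>0$. Choose bounded, real, centred and orthogonal functions $f_1,f_2$, close to $b_1,b_2$ in $L^2(\nu)$, with $D_0f_2=0$. In case (L), take $f_j=b_j$. In case (G), first choose $f_2\perp1,x$, and then $f_1\perp1,f_2$. This is possible because bounded functions are dense in every closed subspace of finite codimension. The number
$$\gamma=\sum_{j=1}^2j\Big(\langle b_1+b_2,f_j\rangle-\frac12\|f_j\|^2\Big)$$
is then as close to $\Gamma/2$ as we wish. We keep $f_1$ and $f_2$ fixed, with $\gamma>0$.

Put $\tilde f_j=f_j-E[bf_j]$, so that $E[\pi_Z\tilde f_j]=0$. Define
$$g_\lambda=1-\frac\rho2(\lambda\tilde f_1+\lambda^2\tilde f_2),\qquad\varphi_\lambda=\frac{g_\lambda}{g_{1/\lambda}} .$$
The family $\varphi_\lambda$ is analytic in $L^\infty(\nu)$ for $|\lambda|\ge1/2$. It has modulus one on the unit circle, and $\varphi_1=1$.

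On the circle $|\lambda|=\rho^{-1/2}$ we have, uniformly,
$$g_\lambda=1-\frac{\rho\lambda^2}2f_2+O(\sqrt\rho),\qquad\frac1{g_{1/\lambda}}=1+\frac\rho{2\lambda}\tilde f_1+O(\rho^2).$$
Now $E[\pi_Zg_\lambda]=1$, and $E[\pi_Zg_\lambda\tilde f_1]=O(\sqrt\rho)$ by orthogonality. Hence $E[\pi_Z\varphi_\lambda]=1+O(\rho^2)$. Also, $\varphi_\lambda$ is bounded and lies within $O(\sqrt\rho)$ of the null space of $D_0$, so $\langle D\varphi_\lambda,\varphi_\lambda\rangle=O(\rho^2)$. On this circle, therefore,
$$\|\varphi_\lambda\|_*^2=|E[\pi_Z\varphi_\lambda]|^2-|E[b\varphi_\lambda]|^2+\langle D\varphi_\lambda,\varphi_\lambda\rangle\le1+C\rho^2. \tag{8}$$

On $1/2\le|\lambda|\le2$ we have $E\varphi_\lambda=1+O(\rho^2)$, because $E\tilde f_j=O(\rho)$. The derivative of $E\varphi_\lambda$ at $\lambda=1$ is
$$\omega=-\rho\,E\big[(\tilde f_1+2\tilde f_2)/g_1\big]=\gamma\rho^2+O(\rho^3).$$
Cauchy's estimates then give
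$$(E\varphi_{e^{it}})^n=\exp\big(in\omega t+O(Ut^2)\big). \tag{9}$$

Let $j_0=\lfloor n\omega\rfloor$ and $J=\lfloor U^{2/3}\rfloor$, and put
$$\Psi_n=\int\varphi_{e^{it}}^{\otimes n}\,e^{-ij_0t}\,\mathcal F_J(t)\,dt=\sum_{|j-j_0|<J}\Big(1-\frac{|j-j_0|}J\Big)G_j,$$
where the $G_j$ are the Laurent coefficients of $\varphi_\lambda^{\otimes n}$. This function is real, and $|\Psi_n|\le1$. The mass of $\mathcal F_J$ outside $|t|\le U^{-3/5}$ tends to zero, so (9) gives $E\Psi_n\to1$. By (8) and Cauchy's formula, $\|G_j\|_*\le\rho^{j/2}e^{CU}$. Thus
$$\|\Psi_n\|_*\le2J\rho^{(j_0-J)/2}e^{CU}=\rho^{(\gamma/2+o(1))U}.$$

Finally, fix a small $\varepsilon$ and take $q=q_0$ from lemma 3.2. Carry out this construction with $\lfloor n/q\rfloor$ variables, and apply that lemma with $\kappa=1$. We obtain an $\varepsilon$-mask in $n$ variables of norm at most $\rho^{((1-\varepsilon)\gamma/2+o(1))U}$. By (1),
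$$\liminf\frac{\log M_n}{U\log(1/\rho)}\ge(1-\varepsilon)\gamma .$$
Letting $\varepsilon\to0$ and $\gamma\to\Gamma/2$ completes the proof. ∎
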